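# A Short Proof of False Positive Control for ε-CUT

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short, self-contained proof of the theorem of Shaska and Mitra that their causal discovery algorithm, ε-CUT, has false positive rate at most ε for every sample size and every graph prior. The proof treats a residual sum of squares as a squared distance to a subspace, and the algorithm's threshold as the length of an interval. It needs no auxiliary lemma and no matrix computation. It also avoids a conditional bound used in the earlier proof, which is shown to fail on a three-vertex graph. A short proof of the accompanying theorem on the optimal edge detector is included.

*Index Terms*—causal discovery, false positive control, linear Gaussian models

## I. Introduction

When a causal graph is estimated from data, reporting a spurious edge and missing a real one may have very different costs. Shaska and Mitra [1] address this by minimizing the false negative rate under a cap on the false positive rate. They identify the optimal detector, which is expensive to compute. For linear Gaussian models with equal noise variances [2], they then propose a more tractable algorithm, ε-CUT. Their main guarantee [1, Theorem 2] is that ε-CUT respects the cap at every sample size. The purpose of this paper is to prove that guarantee more simply.

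Other approaches to edge error control mostly rely on conditional independence tests. For example, [3] applies multiple testing to Gaussian graphical models, while [4] and [5] control false discovery rates for variants of the PC algorithm. Within the framework of [1], the optimal detector is expressed through the posterior in [6]. We know of no proof of the ε-CUT guarantee other than that of [1]. All comments on that proof refer to the arXiv version, as we have not seen the journal version.

Our proof keeps the underlying idea of [1]: examine the true parent sets, whose residuals are chi-squared, and apply a union bound. Bounding a search over sets by the test at the true set also appears in [4] and [7]. The geometric view of the chi-squared law is classical [8]. Our treatment of the optimal detector is the argument of Neyman and Pearson [9], whose extension to simultaneous tests is familiar from [10] and [11].

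This paper makes three contributions.

1. We prove the ε-CUT guarantee at full strength, for each fixed graph and each pair of nonadjacent vertices. The proof replaces Appendices E and F of [1].
2. We show that the conditional bound on which the earlier proof rests is false. The shorter proof therefore also closes a gap.
3. We prove the optimality theorem of [1] from one pointwise inequality, so that both theorems of that paper are covered.

Section II fixes the model and notation. Section III treats the optimal detector, and Section IV contains the main proof. Section V compares it with the earlier one, and Section VI concludes. Theorems 1 and 2 are numbered as in [1].

## II. Problem Formulation

Let $\boldsymbol A$ be the weighted adjacency matrix of a directed acyclic graph (DAG) on a set $\mathcal V$ of $d\ge 2$ vertices, drawn from a prior $\pi_{\boldsymbol A}$. Write $\mathcal Z(v)$ for the parents of $v$, and collect the $n$ measurements of $v$ in a vector $x_v\in\mathbb R^n$. The linear structural equation model is

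$$
x_v=\sum_{u\in\mathcal Z(v)}A_{v,u}\,x_u+\xi_v,\qquad v\in\mathcal V. \tag{1}
$$

Given $\boldsymbol A$, the noise vectors $\xi_v$ are independent $\mathcal N(0,\sigma^2I_n)$, with $\sigma^2>0$ known. We write $\mathbb P_{\boldsymbol A}$ for probability given $\boldsymbol A$.

### A. Error Metrics

For a pair $e=\{i,j\}$ of distinct vertices, set $\chi_e=1$ if $i$ and $j$ are adjacent and $\chi_e=0$ otherwise. A detector outputs estimates $\hat\chi_e\in\{0,1\}$, possibly using independent randomness. Its false positive and false negative rates are

$$
\epsilon^+=\frac{\sum_e\mathbb P(\hat\chi_e=1,\chi_e=0)}{\sum_e\mathbb P(\chi_e=0)},\qquad
\epsilon^-=\frac{\sum_e\mathbb P(\hat\chi_e=0,\chi_e=1)}{\sum_e\mathbb P(\chi_e=1)}. \tag{2}
$$

Whenever a rate is used, its denominator is assumed positive. The problem posed in [1] is

$$
\text{minimize }\epsilon^-\quad\text{subject to }\epsilon^+\le\epsilon. \tag{3}
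$$

### B. Definitions

For $S\subseteq\mathcal V$, let $L_S$ be the span of $\{x_u:u\in S\}$, with $L_\emptyset=\{0\}$. By the definition of least squares, the residual sum of squares from regressing $v$ on $S$ is

$$
R_v(S)=\operatorname{dist}(x_v,L_S)^2 .
$$

For $m\ge1$, let $F_m$ be the chi-squared distribution function with $m$ degrees of freedom, and put

$$
G_m(t)=1-F_m(m+t)+F_m(m-t).
$$

For $t\ge0$, this is the probability that a sum of squares of $m$ independent standard normals falls outside $[m-t,m+t]$. The function $G_m$ is continuous and strictly decreasing, with $G_m(0)=1$ and $G_m(\infty)=0$.

## III. Optimal Detector

Let $P_e$ and $Q_e$ be the densities of the data given $\chi_e=0$ and $\chi_e=1$, with respect to a common measure. Define

$$
w_e^+=\frac{\mathbb P(\chi_e=0)}{\sum_{e'}\mathbb P(\chi_{e'}=0)},\qquad
w_e^-=\frac{\mathbb P(\chi_e=1)}{\sum_{e'}\mathbb P(\chi_{e'}=1)},\qquad
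\Lambda_e=\frac{w_e^+P_e}{w_e^-Q_e}.
$$

A density with zero weight may be chosen arbitrarily, and $\Lambda_e=\infty$ where its denominator vanishes.

**Theorem 1** ([1])**.** *Let $0<\epsilon<1$, and let $U$ be an independent uniform variable on $[0,1]$. Consider the detector that declares the edge $e$ exactly when*

$$
\Lambda_e<\gamma,\qquad\text{or}\qquad \Lambda_e=\gamma\ \text{ and }\ U>\eta .
$$

*Some $\gamma\in[0,\infty]$ and $\eta\in[0,1]$ give $\epsilon^+=\epsilon$, and every such choice solves (3).*

Appendix A contains the proof. It does not use (1), so it applies to any observation model.

## IV. ε-CUT

We first restate the algorithm of [1] in the notation above.

> **Algorithm 1: ε-CUT** [1]. The inputs are the data, $\sigma^2$, and $\epsilon\in(0,1]$.
>
> 1. For $0\le p,q<n$, let $t_{p,q}>0$ be the unique solution of
> $$G_{n-p}(t)+G_{n-q}(t)=\epsilon, \tag{4}$$
> and set $\tau_{p,q}=\sigma^2\,(2t_{p,q}+|p-q|)$.
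> 2. For each pair $\{i,j\}$, output $\hat\chi_{i,j}=0$ if some candidate sets $S,T\subseteq\mathcal V\setminus\{i,j\}$ satisfy
> $$|R_i(S)-R_j(T)|\le\tau_{|S|,|T|}. \tag{5}$$
> Otherwise output $\hat\chi_{i,j}=1$.

When $n\le d-2$, some candidate sets have $n$ or more elements, and the threshold equation in [1] is undefined for them. We allow any nonnegative threshold for these sets.

Two isolated vertices with $\sigma=1$ illustrate the argument. Their residuals are $\|\xi_1\|^2$ and $\|\xi_2\|^2$, and each falls outside $[n-t_{0,0},\,n+t_{0,0}]$ with probability $\epsilon/2$. The threshold is exactly the length of this interval, so no edge is declared when both fall inside. In a general graph, regressing on the true parents only lowers the dimension of each noise vector.

**Theorem 2** ([1])**.** *Assume the model (1). For every $n\ge1$, every $\epsilon\in(0,1]$, every $\boldsymbol A$, and every pair of distinct nonadjacent vertices $i,j$, ε-CUT satisfies*

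$$
\mathbb P_{\boldsymbol A}(\hat\chi_{i,j}=1)\le\epsilon. \tag{6}
$$

*Consequently, $\epsilon^+\le\epsilon$ under every prior $\pi_{\boldsymbol A}$.*

Two remarks clarify the scope of the statement.

1. The last sentence is Theorem 2 of [1]. Inequality (6) is the prior-free strengthening stated in [1] after the proof sketch.
2. Nothing is assumed about edge weights, degrees, faithfulness, or the relative sizes of $n$ and $d$.

*Proof.* Rescale so that $\sigma=1$. Since $I-\boldsymbol A$ is invertible, the data have a joint density, so almost surely $\dim L_S=|S|$ whenever $|S|\le n$. If $n\le d-2$, candidates $S=T$ of size $n$ make both residuals zero, and no edge is declared. We may therefore assume that every candidate set has fewer than $n$ elements.

Since $i$ and $j$ are nonadjacent, $\mathcal Z(i)$ and $\mathcal Z(j)$ are candidates. Call their sizes $p$ and $q$, and put $t=t_{p,q}$. The smallest interval $J$ containing

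$$
[\,n-p-t,\ n-p+t\,]\quad\text{and}\quad[\,n-q-t,\ n-q+t\,]
$$

has length $2t+|p-q|=\tau_{p,q}$. By (5), an edge can be declared only if $R_i(\mathcal Z(i))$ or $R_j(\mathcal Z(j))$ lies outside $J$.

Let $L=L_{\mathcal Z(i)}$. By (1), $x_i-\xi_i\in L$, so

$$
R_i(\mathcal Z(i))=\operatorname{dist}(\xi_i,L)^2 .
$$

By acyclicity, $L$ is determined by noise vectors other than $\xi_i$, and so is independent of $\xi_i$. Given $L$, the coordinates of $\xi_i$ along an orthonormal basis of $L^\perp$ are thus $n-p$ independent standard normals, and the squared distance is the sum of their squares. Hence $R_i(\mathcal Z(i))\notin J$ with probability at most $G_{n-p}(t)$. The same holds for $j$, with $q$ in place of $p$. By the union bound and (4),

$$
\mathbb P_{\boldsymbol A}(\hat\chi_{i,j}=1)\le G_{n-p}(t)+G_{n-q}(t)=\epsilon .
$$

Averaging over $\boldsymbol A$ gives $\mathbb P(\hat\chi_e=1,\chi_e=0)\le\epsilon\,\mathbb P(\chi_e=0)$ for every $e$. Summing over $e$ gives $\epsilon^+\le\epsilon$. ∎

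## V. Comparison with the Earlier Proof

### A. Steps Removed

Three parts of the argument in [1] are no longer needed.

1. *The regression lemma.* Appendix F of [1] forms the residual projection matrix, diagonalizes it, and counts its nonzero eigenvalues by a trace. Here the degrees of freedom are simply $\dim L^\perp$. The full rank of the regressors, implicit in [1], is also checked.
2. *The chain of inequalities.* Appendix E of [1] centers both residuals, applies the triangle inequality, halves the remaining threshold, and evaluates four one-sided tails. Here it suffices that two points of $J$ differ by at most its length.
3. *The conditioning on all other vertices.* Appendix E of [1] conditions throughout on $\boldsymbol X^{\setminus i,j}=(x_v)_{v\ne i,j}$, and then integrates these data out. Here each endpoint is treated separately, using only the span of its own parents.

### B. The Conditional Bound

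The third step cannot be retained. The proof in [1] derives the theorem from the claim that, for nonadjacent $i$ and $j$,

$$
\mathbb P_{\boldsymbol A}\big(\hat\chi_{i,j}=1\mid\boldsymbol X^{\setminus i,j}\big)\le\epsilon. \tag{7}
$$

Lemma 1 of [1] correctly gives the law of a residual conditioned on the parents, but it is then applied conditioned on $\boldsymbol X^{\setminus i,j}$. These data may include children of $i$, which carry information about $\xi_i$.

**Proposition 1.** *Let $d=3$, $\sigma=1$ and $0<\epsilon<1$, and let the only edge be $1\to3$, with weight one. Then, as $n\to\infty$,*

$$
\mathbb P_{\boldsymbol A}(\hat\chi_{1,2}=1\mid x_3=z)\longrightarrow1
$$

*uniformly over $0<\|z\|\le1$. In particular, for all large $n$, (7) fails on an event of positive probability.*

This is verified in Appendix B. Only the intermediate claim (7) is affected, and Theorem 2 holds as stated.

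## VI. Conclusions

The false positive guarantee for ε-CUT follows from two facts. The residual at the true parent set is the squared distance from a Gaussian vector to an independent subspace. The threshold is the length of an interval that contains both endpoints' residuals with probability at least $1-\epsilon$. Together they prove the theorem of [1] for every graph, prior and sample size, without the conditional bound (7).

## Appendix

### A. Proof of Theorem 1

Regard $f=w_e^+P_e(x)$, $g=w_e^-Q_e(x)$ and $\Lambda=f/g$ as functions of the pair $e$ and the data $x$. Let $\int$ denote summation over $e$ and integration over $x$, so that $\int f=\int g=1$. If a detector declares $e$ with probability $\varphi(e,x)$ on data $x$, then (2) reads

$$
\epsilon^+(\varphi)=\int\varphi f,\qquad \epsilon^-(\varphi)=1-\int\varphi g .
$$

The detector in the theorem has $\varphi^*=\mathbf 1\{\Lambda<\gamma\}+(1-\eta)\mathbf 1\{\Lambda=\gamma\}$.

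For existence, let $\gamma\in[0,\infty]$ be an $\epsilon$-quantile of $\Lambda$ under the density $f$, so that

$$
\int_{\Lambda<\gamma}f\le\epsilon\le\int_{\Lambda\le\gamma}f .
$$

As $\eta$ varies, $\epsilon^+(\varphi^*)$ takes every value between these two integrals, including $\epsilon$.

For optimality, take any $\gamma,\eta$ with $\epsilon^+(\varphi^*)=\epsilon$. Then $\gamma>0$, because $f$ vanishes on $\{\Lambda=0\}$. With the convention $1/\infty=0$, we have $\varphi^*=1$ where $g>f/\gamma$ and $\varphi^*=0$ where $g<f/\gamma$. Hence $(\varphi^*-\varphi)(g-f/\gamma)\ge0$ pointwise for every detector $\varphi$. If $\epsilon^+(\varphi)\le\epsilon$, integrating gives

$$
\epsilon^-(\varphi)-\epsilon^-(\varphi^*)\ \ge\ \frac{\epsilon-\epsilon^+(\varphi)}{\gamma}\ \ge\ 0 .\qquad∎
$$

### B. Proof of Proposition 1

Here $x_1=\xi_1$, $x_2=\xi_2$ and $x_3=\xi_1+\xi_3$. The vector $\zeta=(\xi_1-\xi_3)/\sqrt2$ is standard Gaussian, the vectors $\zeta,\xi_2,x_3$ are independent, and $x_1=x_3/2+\zeta/\sqrt2$.

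Condition on $x_3=z$ with $0<\|z\|\le1$. For all candidates $S,T\subseteq\{3\}$,

$$
R_1(S)\le\|x_1\|^2\le\Big(\frac12+\frac{\|\zeta\|}{\sqrt2}\Big)^2,\qquad
R_2(T)\ge\operatorname{dist}(\xi_2,\mathbb Rz)^2 .
$$

The last quantity is chi-squared with $n-1$ degrees of freedom, so neither bound has a law that depends on $z$. Divided by $n$, the two bounds converge in probability to $1/2$ and $1$, respectively. Thus all four differences $R_2(T)-R_1(S)$ exceed $n/4$ with probability tending to one, uniformly in $z$.

Chebyshev's inequality gives $G_m(t)\le2m/t^2$. By (4), $t_{p,q}\le2\sqrt{n/\epsilon}$, so all four thresholds are at most $4\sqrt{n/\epsilon}+1$. This is less than $n/4$ for large $n$. Hence, with probability tending to one, no candidates satisfy (5) and the edge is declared. ∎
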